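# A short convergence proof for distributed linear programming with event-triggered communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richert and Cortés proposed an algorithm with which a network of agents solves a linear program using event-triggered broadcasts. Their analysis tracks a discontinuous Lyapunov function through the modes of a switched system. We give a short proof of both parts of their main theorem. Convergence follows from one quadratic function that serves all modes, and persistent flow follows from a counting argument. The proof allows larger design parameters, independent of the network. Read literally, the original statement is false, because three trigger tests are printed in a form different from the one its proof uses. We correct these tests and show by examples that no correction can be omitted.

## 1. Introduction

In event-triggered optimization, agents compute with the values last sent by their neighbors and transmit only when a local test requires it. Sign constraints complicate the analysis because they make the dynamics discontinuous. With outdated information, an agent may not know which constraints are active, so a Lyapunov function that depends on the active set must be followed through every switch and every missed switch. In this paper we show that, for the algorithm of Richert and Cortés [10], none of this bookkeeping is needed.

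*Literature review.* The result we reprove is [10, Theorem 6.3]. Its original proof uses a nonsmooth exact penalty, a term-by-term estimate for a discontinuous Lyapunov function, the analysis of a centralized scheme, and a bound under mode mismatch [10, Lemmas 4.2–4.3, Proposition 5.2, Theorem 5.3, Proposition 6.1]. We know of no later simplification. The work [4] treats more general projected saddle-point dynamics, also with a discontinuous Lyapunov function, and its triggered implementation concerns the case without projection.

Our ingredients have precedents. Adding an objective gap to a squared distance is classical for continuous gradient projection [1, 2]. Related Lyapunov functions that couple primal and dual variables appear in [5, 9] for dynamics with a continuous right-hand side. Recentering a Lyapunov function at a cluster point is the standard Fejér–Opial argument. The fact that immediate rebroadcasting limits the number of events is used in [10] and, in the form closest to ours, by Nowzari and Cortés [8, Proposition 5.1].

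*Statement of contributions.* Our main contribution is the observation that the switched, sample-and-hold dynamics of [10] has a common quadratic Lyapunov function, whose evolution is bounded by taking a single inner product. This replaces all the intermediate results listed above. The only external result used in the proof is the existence of Lagrange multipliers. For persistent flow, we give an explicit bound on the number of event times in a window. Our parameter condition, $\mu_i+\tau_i^2<1/16$, covers the whole range of [10] and involves no agent degrees.

The theorem cannot be proved for the triggers exactly as printed. We prove it with the three corrections in Remark 5.1, each of which the argument in [10] already takes for granted. All references to [10] are to the arXiv text, which we have not compared with the journal version.

*Organization.* Sections 2 and 3 set up the problem. Section 4 contains the Lyapunov analysis, and Section 5 describes the triggers and proves the main theorem. Section 6 gives the counterexamples and Section 7 concludes.

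## 2. Preliminaries

Here we fix notation and recall the background we need.

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. Inequalities between vectors are componentwise. A vector $v\in\mathbb R^n\times\mathbb R^m$ has blocks $v_x,v_z$ and components $v_1,\dots,v_{n+m}$.

### 2.2. Hybrid systems

We use the solution concept of [6]. A solution $\psi$ is defined on a set $\bigcup_j I^j\times\{j\}$, where $I^0,I^1,\dots$ are consecutive, possibly degenerate, time intervals starting at $0$. In the interior of each $I^j$, whose points we call *flow times*, the state lies in the flow set and follows the differential equation. It passes from $I^j$ to $I^{j+1}$ by a jump from the jump set. A solution is *maximal* if it cannot be extended.

Following [10], $\psi$ is *persistently flowing* if some $I^j$ is unbounded, or if there is $\tau_P>0$ such that infinitely many $I^j$ have length at least $\tau_P$. In either case $\psi$ is *defined for all time*, meaning that $\bigcup_jI^j=[0,\infty)$. A solution defined for all time has finitely many jumps in each bounded time interval, so $t+j\to\infty$ is equivalent to $t\to\infty$.

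### 2.3. Quadratic optimization

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. If the problem
$$
\min\{c^Tx+\tfrac12\|x\|^2 : Ax=b,\ x\ge0\} \tag{2.1}
$$
is feasible, it has a unique solution $x_*$. By the Karush–Kuhn–Tucker theorem for affine constraints [3, Chapter 5], there is $z_*\in\mathbb R^m$ such that
$$
\lambda:=c+x_*+A^Tz_*\ge0,\qquad \lambda^Tx_*=0. \tag{2.2}
$$
We call any such $z_*$ a *multiplier*.

## 3. Problem statement and network model

This section recalls the setting of [10]. The linear program
$$
\min\{c^Tx: Ax=b,\ x\ge0\}
$$
has a nonempty solution set $\mathcal X$. The two standing assumptions of [10] are the following.

- **SA #1:** $\rho(A^TA)\le1$, that is, $\|Ax\|\le\|x\|$ for all $x$.
- **SA #2:** for every $\gamma\ge1$, the solution of (2.1) with $\gamma c$ in place of $c$ belongs to $\mathcal X$.

Both can be arranged by rescaling the data; see [7] for the second. From SA #2 we use only that $x_*\in\mathcal X$.

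Agent $i\in\{1,\dots,n+m\}$ holds the component $w_i$ of $w=(x,z)\in\mathbb R^n_{\ge0}\times\mathbb R^m$. Agents $i\le n$ are *real* and the others are *virtual*. Two distinct agents are neighbors if, for some row $\ell$ of $A$, both belong to $\{i\le n:a_{\ell,i}\ne0\}\cup\{n+\ell\}$. The set of neighbors of $i$ is $\mathcal N_i$.

Let $\hat w=(\hat x,\hat z)\in\mathbb R^n_{\ge0}\times\mathbb R^m$ collect the most recently broadcast values, and let $e=w-\hat w$. Define
$$
y=z+Ax-b,\qquad \hat y=\hat z+A\hat x-b,\qquad g=\big(-(c+\hat x+A^T\hat y),\ A\hat x-b\big).
$$
The block $g_x$ is the vector denoted $f(\hat x,\hat z)$ in [10]. Between broadcasts, $\hat w$ is constant and
$$
\dot w=v,\qquad
v_i=\begin{cases}\max\{0,g_i\}, & \text{if } i\le n \text{ and }\hat x_i=0,\\ g_i,&\text{otherwise.}\end{cases} \tag{3.1}
$$
Note that $g_i$ and $v_i$ depend only on the broadcast values of $i$ and its neighbors. The problem is to schedule broadcasts by local rules so that $x$ converges to a point of $\mathcal X$.

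## 4. Lyapunov function and its evolution

In this section we find a condition on the error $e$ that guarantees convergence, however the broadcasts are scheduled. Given a multiplier $z_*$, with $\lambda$ as in (2.2), define
$$
V(w)=\|x-x_*\|^2+\tfrac12\|y-z_*\|^2+\lambda^Tx. \tag{4.1}
$$
All three terms are nonnegative for $x\ge0$. Hence $w$ is bounded if $V(w)$ is, and $V(w)\to0$ if and only if $w\to(x_*,z_*)$.

**Proposition 4.1 (Evolution of $V$).** *Let $D=\|\hat x-x_*\|^2+\|v_x\|^2$. Then $\|v\|^2\le D$ and, along (3.1),*
$$
\dot V\le-\tfrac12D+8\|e\|^2. \tag{4.2}
$$

*Proof.* Put $u=\hat x-x_*$. Since $v_z=Au$, we have $\|v\|^2\le D$ by SA #1, and $\dot y=v_z+Av_x=A(u+v_x)$. Let
$$
\nu:=v_x-g_x=v_x+c+\hat x+A^T\hat y. \tag{4.3}
$$
By (3.1), $\nu_i\ge0$, and $\nu_i>0$ only if $\hat x_i=v_i=0$. Thus
$$
\nu\ge0,\qquad \nu^T\hat x=0,\qquad\nu^Tv_x=0. \tag{4.4}
$$
Subtracting the definition of $\lambda$ from (4.3) gives $u+v_x+A^T(\hat y-z_*)=\nu-\lambda$. Take the inner product with $u+v_x$ and use (2.2) and (4.4):
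$$
\|u+v_x\|^2+(\hat y-z_*)^T\dot y=-\nu^Tx_*-\lambda^T\hat x-\lambda^Tv_x\le-\lambda^Tv_x .
$$
Consequently,
$$
\begin{aligned}
\dot V&=2(u+e_x)^Tv_x+(\hat y-z_*)^T\dot y+(y-\hat y)^T\dot y+\lambda^Tv_x\\
&\le 2u^Tv_x-\|u+v_x\|^2+2e_x^Tv_x+(e_z+Ae_x)^T(v_z+Av_x)\\
&\le -D+4\|e\|\,\|v\|.
\end{aligned}
$$
The last step uses $\|e_z+Ae_x\|\le\|e_z\|+\|e_x\|\le\sqrt2\,\|e\|$ and the same bound for $v$. Finally, $4\|e\|\|v\|\le\frac12\|v\|^2+8\|e\|^2\le\frac12D+8\|e\|^2$. ∎

The next result shows that the error only needs to be small relative to the velocity on average.

**Proposition 4.2 (Convergence under a relative error bound).** *Let $w,\hat w:[0,\infty)\to\mathbb R^n_{\ge0}\times\mathbb R^m$. Assume that $\hat w$ is piecewise constant, with finitely many pieces in each bounded interval, and that $w$ is continuous and satisfies (3.1) on each piece. Suppose there are $C\ge0$ and $0\le\theta<\frac1{16}$ such that*
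$$
\int_0^T\|e\|^2\le C+\theta\int_0^T\|v\|^2\qquad\text{for all }T\ge0. \tag{4.5}
$$
*Then $w(t)\to(x_*,z')$ for some multiplier $z'$.*

*Proof.* Integrating (4.2) and using (4.5) and $\|v\|^2\le D$, we get
$$
V(w(T))+\big(\tfrac12-8\theta\big)\int_0^TD\le V(w(0))+8C.
$$
So $w$ is bounded and $D$ is integrable on $[0,\infty)$. By (4.5), $\|e\|^2$ is integrable too. We can therefore choose $t_k\to\infty$ along which $D\to0$, $e\to0$, and $z$ converges to some $z'$.

Along this sequence, both $w$ and $\hat w$ tend to $(x_*,z')$ and $v_x\to0$, so $\nu\to c+x_*+A^Tz'$ by (4.3). Passing to the limit in (4.4) shows that $z'$ is a multiplier.

Let $V'$ be the function (4.1) built from $z'$. Then $V'(w(t_k))\to0$, and (4.2) applied to $V'$ gives
$$
\sup_{t\ge t_k}V'(w(t))\le V'(w(t_k))+8\int_{t_k}^\infty\|e\|^2\longrightarrow0 .
$$
Hence $w(t)\to(x_*,z')$. ∎

**Remark 4.3 (Origin of the Lyapunov function).** Let $L(x,z)=c^Tx+\frac12\|x\|^2+z^T(Ax-b)+\frac12\|Ax-b\|^2$ and $w_*=(x_*,z_*)$. Expanding gives
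$$
V(w)=\tfrac12\|w-w_*\|^2+L(w)-L(w_*).
$$
The squared distance alone does not produce the term $-\|v_x\|^2$ needed to absorb the errors. In [10], that term comes from adding half the squared norm of the discontinuous vector field. The smooth function $L$ also produces it, because $g_x^Tv_x=\|v_x\|^2$ in every mode. •

## 5. Algorithm with distributed event-triggered communication

We now describe the triggers, verify that they enforce (4.5), and count the events they generate.

### 5.1. Distributed trigger sets

Agent $i$ has positive parameters $\mu_i,\tau_i,r_i^{\min}$. It keeps a timer $s_i\ge0$, a variable $r_i\in\mathbb R$ that records the timer when a neighbor broadcasts, and flags $q_{i,k}\in\{0,1\}$ that record requests from its real neighbors $k$. The network state is $\xi=(w,\hat w,s,r,q)$. The trigger set $\mathcal T_i$ is the union of
$$
\begin{aligned}
\mathcal T_i^{e}&=\{\xi: e_i\ne0\text{ and }e_i^2\ge\mu_ig_i^2\},\\
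\mathcal T_i^{0}&=\{\xi:\hat x_i>0\text{ and }x_i=0\},\\
\mathcal T_i^{\rm request}&=\{\xi:\hat x_i=0\text{ and }s_i\ge\tau_i\},\\
\mathcal T_i^{\rm send}&=\{\xi:q_{i,k}=1\text{ for some real }k\in\mathcal N_i\},\\
\mathcal T_i^{\rm synch}&=\{\xi:0<r_i\le r_i^{\min}\},
\end{aligned}
$$
where $\mathcal T_i^0$ and $\mathcal T_i^{\rm request}$ are empty for virtual agents.

**Remark 5.1 (Corrections to the printed triggers).** These are the sets of [10, Section 6.1], except for three tests.

| Set | Printed in [10] | Here | Property used in the proof in [10] |
|---|---|---|---|
| $\mathcal T_i^{\rm request}$ | $x_i=0$ | $\hat x_i=0$ | An agent with $\hat x_i=0$ is refreshed every $\tau_i$ seconds. |
| $\mathcal T_i^{e}$ | $g_i\ne0$ | $e_i\ne0$ | The bound $e_i^2\le\mu_ig_i^2$ holds during flows. |
| $\mathcal T_i^{\rm synch}$ | $0\le r_i$ | $0<r_i$ | Simultaneous broadcasts do not trigger each other again. |

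Section 6 shows that the theorem fails if any one of the printed tests is kept. •

### 5.2. Distributed algorithm and convergence analysis

The flow and update rules are those of [10, Algorithm 6.2].

**Algorithm 5.2 (Event-triggered linear programming).** While $\xi\notin\bigcup_i\mathcal T_i$, the state $w$ follows (3.1), each timer $s_i$ grows at unit rate as long as $s_i<\tau_i$, and all other variables are constant. A jump consists of a broadcast by one or more agents $i$ with $\xi\in\mathcal T_i$. A broadcast by $i$ has two effects.

- Agent $i$ sets $\hat w_i^+=w_i$, $s_i^+=0$, $r_i^+=-1$, and clears its flags $q_{i,k}$.
- Each neighbor $k\in\mathcal N_i$ sets $r_k^+=s_k$. If $\xi\in\mathcal T_i^{\rm request}$, it also sets $q_{k,i}^+=1$.

If neighbors broadcast in the same jump, each agent's own resets take precedence.

The following is the main result. It holds for every initial state.

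**Theorem 5.3 (Convergence and persistent flow).** *For each $i\in\{1,\dots,n+m\}$, let*
$$
\mu_i>0,\qquad 0<r_i^{\min}\le\tau_i,\qquad\mu_i+\tau_i^2<\tfrac1{16}, \tag{5.1}
$$
*and let $\psi$ be a solution of Algorithm 5.2.*

*(i) If $\psi$ is persistently flowing, or merely defined for all time, then $(x,z)$ converges to a point $(x_*,z')\in\mathcal X\times\mathbb R^m$ as $t+j\to\infty$.*

*(ii) Suppose $\psi$ is maximal and there is $\delta_P>0$ such that, for each $i\le n$, any two distinct times at which $\psi$ visits $\mathcal T_i^0$ are more than $\delta_P$ apart. Then $\psi$ is persistently flowing.*

The hypotheses of [10, Theorem 6.3] are $0<\mu_i\le\frac1{160}$ and
$$
0<r_i^{\min}\le\tau_i<\big(960\,|\mathcal N_i|\max_{k\in\mathcal N_i}|\mathcal N_k|\big)^{-1/2}.
$$
They imply (5.1), since $\frac1{160}+\frac1{960}<\frac1{16}$. Maximality in (ii) is implicit in [10], as a truncated solution is never persistently flowing.

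*Proof.* (i) Let $\bar\tau=\max_i\tau_i$, and fix an agent $i$ and a flow time $t>\bar\tau$. If $v_i=g_i$ at time $t$, then $e_i^2\le\mu_iv_i^2$ because $\xi\notin\mathcal T_i^e$. Otherwise $i\le n$ and $\hat x_i=0$, so $s_i<\tau_i$ because $\xi\notin\mathcal T_i^{\rm request}$. Then $i$ last broadcast at some time $t'\in(t-\tau_i,t)$, and $e_i(t)=\int_{t'}^tv_i$. Using Cauchy–Schwarz in the second case, we obtain in both cases
$$
e_i(t)^2\le\mu_iv_i(t)^2+\tau_i\int_{t-\tau_i}^tv_i^2 .
$$
Integrating over $[\bar\tau,T]$ and summing over $i$ gives (4.5) with $\theta=\max_i(\mu_i+\tau_i^2)$ and $C=\int_0^{\bar\tau}\|e\|^2$. The claim follows from Proposition 4.2 and SA #2.

(ii) Call $t$ an *event time* if a jump occurs at $t$. Say that $i$ *starts* the event time $t>0$ if it broadcasts in the first jump at $t$. That jump ends a period of flow, during which $r$ and $q$ are constant. So the state just before it lies in $\mathcal T_i^e\cup\mathcal T_i^0\cup\mathcal T_i^{\rm request}$.

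Fix $0<h<\min_i\min\{\sqrt{\mu_i},\,r_i^{\min},\,\delta_P\}$. We claim that
$$
\text{every open interval }J\subset(0,\infty)\text{ of length }h\text{ contains at most }2n+m\text{ event times.} \tag{5.2}
$$
Suppose $i$ starts $t\in J$ and has broadcast earlier in $J$, most recently at $t'<t$. No neighbor broadcasts at a time $t''\in(t',t)$, since this would set $r_i=t''-t'\in(0,r_i^{\min}]$ and force $i$ to broadcast at $t''$. Thus $g_i$ and $v_i$ are constant on $(t',t)$. Just before the first jump at $t$, we therefore have
$$
|e_i|=(t-t')|v_i|\le h|g_i|,\qquad s_i=t-t'<\tau_i .
$$
This rules out $\mathcal T_i^e$ and $\mathcal T_i^{\rm request}$, so the state lies in $\mathcal T_i^0$. By hypothesis, that happens at most once in $J$ for a real agent, and it never happens for a virtual one. Hence a real agent starts at most two event times in $J$ and a virtual agent at most one, which proves (5.2).

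Next, only finitely many jumps occur at each event time. Once $i$ has broadcast, it has $e_i=s_i=0$ and $r_i\le0$ until flow resumes, so only $\mathcal T_i^{\rm send}$ can trigger it again. Thus each agent issues at most one request at that time, and each repeated broadcast clears one of the finitely many flags raised.

It follows that $\psi$ is defined for all time. Otherwise it has finitely many jumps and, by maximality and the constancy of $v$ between jumps, a final state. This state lies in no trigger set, since $\psi$ could then be extended by a jump. So each agent has $e_i^2<\mu_ig_i^2$ or $e_i=v_i=0$. Each real agent has either $\hat x_i>0$ and $x_i>0$, or $\hat x_i=0$, $v_i\ge0$ and $s_i<\tau_i$. These conditions persist under a short flow, which keeps $x\ge0$ and avoids all trigger sets. This contradicts maximality.

By (5.2), every interval of length $h$ contains a period of flow of length at least $h/(2n+m+1)$. Hence $\psi$ is persistently flowing. ∎

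## 6. Examples

The examples below justify Remark 5.1 and are not used in the proof. Each keeps one printed test and works with either form of the other two. In particular, each applies to the algorithm exactly as printed. All satisfy the standing assumptions and parameter bounds of [10], and start with $s_i=0$, $r_i=-1$ and all flags cleared.

**Example 6.1 (Printed request trigger).** Take $A=(\frac12\ \ \frac12)$, $b=1$ and $c=(2.99,-2)$. On the feasible segment $x=(a,2-a)$, $0\le a\le2$, the function $\gamma c^Tx+\frac12\|x\|^2$ has derivative $4.99\gamma+2a-2$, which is positive for $\gamma\ge1$. So SA #2 holds, with $\mathcal X=\{(0,2)\}$. Let
$$
\mu_1=\tfrac1{160},\quad\mu_2=\mu_3=\tfrac1{625},\quad\tau_i=\tfrac1{100},\quad r_i^{\min}=\tfrac1{200},\quad w(0)=\hat w(0)=(0,6,-8).
$$
Consider the execution in which agents 2 and 3 broadcast together at the positive multiples of $\frac1{25}$ and agent 1 never broadcasts. With $\kappa=0.99$, induction on $k\ge0$ shows that, for $\frac k{25}<t<\frac{k+1}{25}$,
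$$
\hat w=(0,\ 2+4\kappa^k,\ -8\kappa^k),\qquad g=(3\kappa^k-2.99,\ -\kappa^k,\ 2\kappa^k).
$$
Thus $g_1=0.01$ for $k=0$ and $g_1\le-0.02$ afterwards. So $x_1$ rises to $\frac1{2500}$ and stays there. This execution obeys the triggers:

- The error triggers of agents 2 and 3 fire exactly at the stated times.
- The error trigger of agent 1 never fires, since $\frac1{2500}<0.01/\sqrt{160}$.
- Since $x_1,x_2>0$ for $t>0$, no set $\mathcal T_i^0$ is visited and the printed request test never holds.
- At each event time all timers equal $\frac1{100}>r_i^{\min}$, so no synchronization is triggered.

The solution is persistently flowing, but $x$ converges to the infeasible point $(\frac1{2500},2)$. Hence (i) fails. •

In the next two examples, $n=m=1$, $A=b=1$, $c=0$, $\mu_i=\frac1{160}$ and $r_i^{\min}=\tau_i=\frac1{100}$. Here $\mathcal X=\{1\}$.

**Example 6.2 (Printed error trigger).** Let $\hat w(0)=(1,-1)$ and $w(0)=(2,-1)$, which [10, Theorem 6.3] permits. Then $g=0$, no trigger ever fires, and $x=2$ forever. Hence (i) fails. •

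**Example 6.3 (Printed synchronization trigger).** Let $w(0)=\hat w(0)=(1,0)$, so that $g=(-1,0)$. Agent 1 broadcasts at $t=1/\sqrt{160}$, which sets $r_2=r_2^{\min}$. Agent 2 replies, which sets $r_1=0$. Under the printed test, agent 1 replies in turn, which sets $r_2=0$, and so on forever at the same instant. The set $\mathcal T_1^0$ is never visited, yet the solution is not persistently flowing. Hence (ii) fails. •

## 7. Conclusions and future work

We have proved both parts of the main theorem of [10], with three trigger tests corrected, for a larger range of parameters. Convergence rests on one quadratic function and the complementarity relations (4.4), and the triggers enter only through the bound (4.5). Any other schedule that enforces this bound for all time converges as well. We have not settled the conjecture of [10] that the hypothesis on $\mathcal T_i^0$ in part (ii) can be dropped.

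## References

[1] A. S. Antipin, *Minimization of convex functions on convex sets by means of differential equations*, Differential Equations, 30 (1994).

[2] J. Bolte, *Continuous gradient projection method in Hilbert spaces*, J. Optim. Theory Appl., 119 (2003).

[3] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[4] A. Cherukuri, E. Mallada, S. Low, and J. Cortés, *The role of convexity in saddle-point dynamics: Lyapunov function and robustness*, arXiv:1608.08586.

[5] X.-B. Gao, *A novel neural network for nonlinear convex programming*, IEEE Trans. Neural Networks, 15 (2004).

[6] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*, Princeton University Press, 2012.

[7] O. L. Mangasarian and R. R. Meyer, *Nonlinear perturbation of linear programs*, SIAM J. Control Optim., 17 (1979).

[8] C. Nowzari and J. Cortés, *Distributed event-triggered coordination for average consensus on weight-balanced digraphs*, arXiv:1407.7921.

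[9] G. Qu and N. Li, *On the exponential stability of primal-dual gradient dynamics*, arXiv:1803.01825.

[10] D. Richert and J. Cortés, *Distributed linear programming with event-triggered communication*, arXiv:1405.0535, 2014.
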